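# Optimality Conditions for the Input-Constrained Linear Quadratic Regulator via One Variation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The open-loop optimality theorem of Goebel and Subbotin for the continuous time, infinite horizon regulator and its dual is given a short direct proof. The assumptions are theirs: a controllable and observable system, positive definite weights, and a closed convex control set with the origin in its interior. The proof uses no Maximum Principle, Riccati equation, or reduction to a finite horizon. Conjugacy of the value functions, local Lipschitz continuity of their gradients, and the optimal feedback laws are then derived.**

***Index Terms*—Convex duality, input constraints, linear-quadratic regulator, subgradient, transversality condition.**

## I. Introduction

Optimal processes of the linear quadratic regulator with control constraints ($\mathcal{CLQR}$), and of its dual, correspond to the trajectories of a Hamiltonian system that tend to the origin. This is the central result of Goebel and Subbotin [1, Th. 3.1], on which their other theorems rest. It holds for controllable and observable systems with positive definite weights, when the control set is a closed convex neighborhood of 0.

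The necessity proof in [1] has three stages. Riccati theory solves the problem near the origin. The Principle of Optimality then produces a finite horizon problem, to which the Maximum Principle is applied. Finally, the resulting adjoint arc is joined to the Riccati solution. The dual statement is left to an analogous argument.

Duality for convex control problems, and the verification of optimality through Fenchel's inequality, are due to Rockafellar [2], [3]. Linear-quadratic problems whose duals have the same form come from [4]. Conjugacy of infinite horizon value functions in a more general setting is treated in [5], by finite horizon approximation. That a subgradient of the value function can serve as an initial adjoint state is known from mathematical economics [6], [7], and has nonconvex versions [8], [9]. We borrow all of these ideas.

In this note, the three stages are replaced by one variation. The adjoint arc is started at the negative of a subgradient. The control is moved toward the maximizer of the Hamiltonian on a bounded interval, and the state equation is solved *backward*, so that the tail of the process does not change. The subgradient inequality accounts for the displaced initial state. A single observability lemma gives convergence of both the state and the adjoint arc, and a symmetric formulation makes the dual statement an instance of the primal one.

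Beyond elementary facts about linear systems, this proof needs only the existence of subgradients and basic properties of projections. It ends with Theorem 3.1. The rest of Section III recovers the other theorems of [1], with one sign corrected. In particular, the Lipschitz property of the gradients, which [1] obtains from [10], is proved directly.

## II. Preliminaries and the Dual Problem

Subscripts denote time, and $\|\cdot\|$ is the norm of $L^2[0,\infty)$. Arcs are locally absolutely continuous, controls are locally integrable, and relations involving controls hold almost everywhere. The problem $\mathcal{CLQR}$ is to minimize

$$\frac12\int_0^\infty x_t^TC^TQCx_t+u_t^TRu_t\,dt \tag{1}$$

subject to

$$\dot x_t=Ax_t+Bu_t,\qquad x_0=\xi\in\mathbb R^n,\qquad u_t\in U\subset\mathbb R^k. \tag{2}$$

*Assumption 2.1: (Standing Assumption):*

i) $Q$ and $R$ are symmetric positive definite matrices.

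ii) $(A,B)$ is controllable and $(A,C)$ is observable.

iii) $U$ is a closed convex neighborhood of 0.

Let $\rho(q)=\max_{u\in U}\{q^Tu-\frac12u^TRu\}$. The dual problem is to minimize

$$\int_0^\infty \rho(B^Tp_t)+\frac12w_t^TQ^{-1}w_t\,dt \tag{3}$$

subject to

$$\dot p_t=-A^Tp_t-C^Tw_t,\qquad p_0=\eta\in\mathbb R^n,\qquad w_t\in\mathbb R^m. \tag{4}$$

In either problem, a process is *admissible* if it obeys the dynamics and the constraint, and *feasible* if it also has finite cost. It is *optimal* if it is feasible and has the least cost for its initial state. The infima $V(\xi)$ of (1) and $W(\eta)$ of (3) are convex functions with values in $[0,\infty]$, since the problems are jointly convex in the initial state and the control. We write $\operatorname{dom}V$ for the set where $V$ is finite.

The optimality conditions involve the relations

$$u_t\ \text{ maximizes }\ u^TB^Tp_t-\tfrac12u^TRu\ \text{ over } u\in U, \tag{5}$$

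$$w_t\ \text{ maximizes }\ -w^TCx_t-\tfrac12w^TQ^{-1}w\ \text{ over } w\in\mathbb R^m, \tag{6}$$

and the Hamiltonian system of $H(x,p)=p^TAx-\frac12x^TC^TQCx+\rho(B^Tp)$, which is

$$\dot x_t=Ax_t+B\nabla\rho(B^Tp_t),\qquad \dot p_t=-A^Tp_t+C^TQCx_t. \tag{7}$$

We now put the two problems in the same form. For a closed convex neighborhood $S$ of 0, let $\sigma_S$ be the nearest point projection onto $S$, and let $\rho_S(q)=\max_{s\in S}\{q^Ts-\frac12|s|^2\}$. The maximum is attained only at $\sigma_S(q)$, and $\rho_S$ is convex and continuously differentiable, with $\nabla\rho_S=\sigma_S$ [11, Th. 31.5]. The projection is nonexpansive and satisfies

$$(q-\sigma_S(q))^T(s-\sigma_S(q))\le0\quad\text{for all } s\in S. \tag{8}$$

If $S$ contains the ball of radius $r>0$ about 0, then

$$|\sigma_S(q)|\ge\min\{|q|,r\},\qquad \rho_S(q)\ge\tfrac12|\sigma_S(q)|^2. \tag{9}$$

The first bound holds because $\sigma_S(q)$ is either $q$ or a boundary point of $S$. The second is (8) with $s=0$.

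Replace $u,U,B,C$ by $R^{1/2}u,\ R^{1/2}U,\ BR^{-1/2},\ Q^{1/2}C$, and put $z=-Q^{-1/2}w$ and $Y=\mathbb R^m$. This leaves $x,p,V,W$ unchanged, and the problems become

$$\text{minimize }\ J=\int_0^\infty\rho_Y(Cx_t)+\tfrac12|u_t|^2\,dt,\qquad \dot x=Ax+Bu,\quad u_t\in U, \tag{P}$$

$$\text{minimize }\ J^*=\int_0^\infty\rho_U(B^Tp_t)+\tfrac12|z_t|^2\,dt,\qquad \dot p=-A^Tp+C^Tz,\quad z_t\in Y. \tag{D}$$

Conditions (5) and (6) become

$$u_t=\sigma_U(B^Tp_t),\qquad z_t=\sigma_Y(Cx_t). \tag{10}$$

A pair of admissible processes $(x,u)$, $(p,z)$ that satisfies (10) is called an *extremal*. The arcs of extremals are exactly the solutions of (7).

Following the idea of [4], we allow $Y$ to be any closed convex neighborhood of 0. Then the substitution

$$(A,B,C,U,Y)\mapsto(-A^T,C^T,B^T,Y,U)$$

preserves the assumptions, exchanges (P) with (D), and maps extremals to extremals. So anything proved about (P) for all $U$ and $Y$ also holds for (D). We refer to this as *symmetry*. The lemmas and all proofs use the scaled variables, while the theorems are stated in the original ones.

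*Lemma 2.2: (Convergence):* If $\dot x=Ax+Bu$ and both $u$ and $\sigma_Y(Cx)$ are in $L^2[0,\infty)$, then $x_t\to0$. By (9), this applies to every feasible process of (P).

*Proof:* Take $r$ as in (9) for $S=Y$, and let

$$\phi(\zeta)=\int_0^1\min\{|Ce^{As}\zeta|,r\}\,ds.$$

Variation of constants gives a constant $c$ with $|Cx_{t+s}-Ce^{As}x_t|\le c\int_t^{t+1}|u_\tau|\,d\tau$ for $s\in[0,1]$. Hence, by (9),

$$\phi(x_t)\le\int_t^{t+1}|\sigma_Y(Cx_\tau)|+c|u_\tau|\,d\tau\ \to\ 0.$$

The function $\phi$ is continuous, nondecreasing along rays from 0, and, by observability, positive away from 0. It is therefore bounded away from zero outside any ball about 0, and so $x_t\to0$. ■

*Lemma 2.3: (Subgradients):* For (P), the set $\operatorname{dom}V$ is open, and it is $\mathbb R^n$ if $U=\mathbb R^k$. Every $\xi\in\operatorname{dom}V$ has an $\eta$ with $-\eta\in\partial V(\xi)$, that is,

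$$V(\xi')\ge V(\xi)-\eta^T(\xi'-\xi)\quad\text{for all }\xi'. \tag{11}$$

*Proof:* By controllability, each $\zeta$ can be steered to 0 in unit time by a continuous control that depends linearly on $\zeta$. For small $\zeta$ this control has values in $U$. So $V$ is finite on an open ball $N$ about 0, and everywhere if $U=\mathbb R^k$. By Lemma 2.2, a feasible trajectory from $\xi$ enters $N$. The same control brings all nearby initial states into $N$, so $\operatorname{dom}V$ is open. Finally, a convex function has a subgradient at each point near which it is finite [11, Th. 23.4]. ■

## III. Main Results

Admissible processes of (P) and (D) satisfy

$$\frac d{dt}\,x_t^Tp_t=u_t^TB^Tp_t+z_t^TCx_t. \tag{12}$$

By the definitions of $\rho_U$ and $\rho_Y$, the right side is at most the sum of the two running costs, with equality under (10). Thus the costs accumulated on $[0,T]$ satisfy

$$J_T+J_T^*\ge x_T^Tp_T-x_0^Tp_0,\quad\text{with equality for extremals.} \tag{13}$$

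For feasible processes, Lemma 2.2 and symmetry give $x_T\to0$ and $p_T\to0$. Consequently,

$$V(\xi)+W(\eta)\ge-\xi^T\eta\quad\text{for all }\xi,\eta. \tag{14}$$

*Theorem 3.1: (Open Loop Optimality):* Let Assumption 2.1 hold.

a) If $(x,u)$ is optimal for $\mathcal{CLQR}$, then some arc $p$ satisfies (5), (7), and $p_t\to0$. Conversely, an admissible $(x,u)$ is optimal if some arc $p$ satisfies (5), (7), and $x_t^Tp_t\to0$.

b) If $(p,w)$ is optimal for the dual problem, then some arc $x$ satisfies (6), (7), and $x_t\to0$. Conversely, an admissible $(p,w)$ is optimal if some arc $x$ satisfies (6), (7), and $x_t^Tp_t\to0$.

*Proof:* By symmetry, it suffices to prove a) for (P) with arbitrary $Y$, where (5) and (7) say that $(x,u)$ and $p$ belong to an extremal.

Sufficiency is the usual verification argument [1], [3]. For an extremal from $(\xi,\eta)$ with $x_t^Tp_t\to0$, the equality in (13) gives $J+J^*=-\xi^T\eta$. Both costs are nonnegative, hence finite, and (14) forces $J=V(\xi)$ and $J^*=W(\eta)$.

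For necessity, let $(x,u)$ be optimal from $\xi$, and take any $\eta$ satisfying (11). Define $z$, $p$, and $v$ by

$$z=\sigma_Y(Cx),\qquad \dot p=-A^Tp+C^Tz,\quad p_0=\eta,\qquad v=\sigma_U(B^Tp).$$

We show that $u=v$. Fix $T>0$, and let $d$ solve

$$\dot d=Ad+B(v-u)\ \text{ on }[0,T],\qquad d_T=0.$$

For $\varepsilon\in[0,1]$, follow $(x+\varepsilon d,\ u+\varepsilon(v-u))$ on $[0,T]$, and $(x,u)$ afterward. This process is admissible and starts at $\xi+\varepsilon d_0$. By (11), its cost is at least $V(\xi)-\varepsilon\eta^Td_0$, with equality at $\varepsilon=0$. Taking the right derivative at $\varepsilon=0$ gives

$$0\le\eta^Td_0+\int_0^Tz^TCd+u^T(v-u)\,dt.$$

The calculation in (12), applied to $d$ and $p$, gives $\eta^Td_0=-\int_0^Tz^TCd+(B^Tp)^T(v-u)\,dt$. Therefore

$$0\le\int_0^T(u-B^Tp)^T(v-u)\,dt\le-\int_0^T|v-u|^2\,dt,$$

where the last step is (8) with $q=B^Tp_t$ and $s=u_t$. As $T$ is arbitrary, $u=v$, and we have an extremal.

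Since $J$ is finite, $\sigma_U(B^Tp)=u$ is in $L^2[0,\infty)$, and so is $z$, by (9). Lemma 2.2, applied to (D), now gives $p_t\to0$. ■

The remaining results also need the existence of optimal processes, for which we use the standard argument indicated in [1].

*Lemma 3.2: (Existence):* For (P), $V$ is lower semicontinuous, and there is an optimal process from each $\xi\in\operatorname{dom}V$.

*Proof:* Take feasible processes whose initial states tend to $\xi$ and whose costs tend to $\ell<\infty$. Along a subsequence, the controls converge weakly in $L^2[0,\infty)$. The limit is $U$-valued, because closed convex sets are weakly closed. The states converge pointwise, by variation of constants. By Fatou's lemma and weak lower semicontinuity of the norm, the limit process from $\xi$ costs at most $\ell$. Both claims follow. ■

*Corollary 3.3: (Hamiltonian System):* Under Assumption 2.1, the following are equivalent.

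a) $-\eta\in\partial V(\xi)$.

b) $-\xi\in\partial W(\eta)$.

c) The solution of (7) from $(\xi,\eta)$ tends to $(0,0)$.

d) $V(\xi)+W(\eta)=-\xi^T\eta$.

*Proof:* Given a), apply the necessity argument above to this $\eta$ and an optimal process from $\xi$. With Lemma 2.2, this gives c). The sufficiency argument shows that c) implies d). Subtracting d) from (14) at $(\xi',\eta)$ gives (11), which is a). Symmetry takes care of b). ■

*Theorem 3.4: (Value Function Conjugacy):* Under Assumption 2.1, for all $\xi$ and $\eta$,

$$W(\eta)=\max_{x\in\mathbb R^n}\{-\eta^Tx-V(x)\},\qquad V(\xi)=\sup_{p\in\mathbb R^n}\{-\xi^Tp-W(p)\},$$

and the supremum is attained when $\xi\in\operatorname{dom}V$.

*Proof:* As $Y=\mathbb R^m$, Lemma 2.3 applied to (D) shows that $W$ is finite and has a subgradient at every $\eta$. The first formula then follows from Corollary 3.3 and (14). The second follows from the first, since a proper lower semicontinuous convex function equals its biconjugate [11, Th. 12.2]. Attainment on $\operatorname{dom}V$ follows from Lemma 2.3 and Corollary 3.3. ■

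*Theorem 3.5: (Lipschitz Gradients):* Under Assumption 2.1, $V$ is differentiable on $\operatorname{dom}V$, and $\nabla V$ is locally Lipschitz there. $W$ is differentiable on $\mathbb R^n$, and $\nabla W$ is globally Lipschitz.

*Proof:* Take two extremals whose arcs tend to $(0,0)$, and denote their differences by $\Delta$. Two applications of (8) give $\Delta u^TB^T\Delta p\ge|\Delta u|^2$, and likewise $\Delta z^TC\Delta x\ge|\Delta z|^2$. The differences also satisfy (12), and integration yields

$$\|\Delta u\|^2+\|\Delta z\|^2\le-\Delta\xi^T\Delta\eta. \tag{15}$$

Suppose that $B^Tp_t\in U$ on $[T,T+1]$ for both extremals. On that interval $\Delta u=B^T\Delta p$, so

$$B^Te^{-A^Tt}\Delta\eta=\Delta u_t-\int_0^tB^Te^{A^T(s-t)}C^T\Delta z_s\,ds.$$

By controllability, the $L^2[T,T+1]$ norm of the left side is a norm in $\Delta\eta$. Hence $|\Delta\eta|^2\le c_T(\|\Delta u\|^2+\|\Delta z\|^2)$, with $c_T$ independent of the extremals. With (15), this gives

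$$|\Delta\eta|\le c_T|\Delta\xi|. \tag{16}$$

Because $p_t\to0$, a suitable $T$ exists for any two such extremals. By (16) and Corollary 3.3, $V$ has exactly one subgradient at each point of the open set $\operatorname{dom}V$. It is therefore continuously differentiable there [11, Ths. 25.1, 25.5].

Now fix $\xi\in\operatorname{dom}V$. Choose $T$ so that $B^Tp_t\in\operatorname{int}U$ on $[T,T+1]$ along the extremal from $(\xi,-\nabla V(\xi))$. Since $\nabla V$ is continuous and (7) has a Lipschitz right side, the same $T$ works for all nearby initial states. Then (16) is the local Lipschitz property.

Symmetry gives the result for $W$. There the condition on $T$ reads $Cx_t\in Y=\mathbb R^m$, so $T=0$ always works and the constant is global. ■

*Corollary 3.6: (Hamilton–Jacobi Equations and Strict Convexity):* Under Assumption 2.1, $H(\xi,-\nabla V(\xi))=0$ on $\operatorname{dom}V$, and $H(-\nabla W(\eta),\eta)=0$ on $\mathbb R^n$. Both value functions are strictly convex on their domains, and $|\nabla V(\xi_j)|\to\infty$ whenever points $\xi_j\in\operatorname{dom}V$ converge to some $\xi\notin\operatorname{dom}V$.

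*Proof:* $H$ is constant along solutions of (7), and $H(0,0)=0$, so the equations follow from Corollary 3.3. That corollary also shows that $-\nabla V$ and $-\nabla W$ are inverse to each other. Both gradients are thus injective, which gives strict convexity. If $-\nabla V(\xi_j)$ had a cluster point $\eta$, then $\xi=-\nabla W(\eta)$ would lie in $\operatorname{dom}V$. ■

*Theorem 3.7: (Feedback Optimality):* Let Assumption 2.1 hold.

a) An admissible process $(x,u)$ is optimal for $\mathcal{CLQR}$ if and only if $x$ stays in $\operatorname{dom}V$ and $u_t=\nabla\rho(-B^T\nabla V(x_t))$.

b) An admissible process $(p,w)$ is optimal for the dual problem if and only if $w_t=QC\nabla W(p_t)$.

*Proof:* For an optimal $(x,u)$, Theorem 3.1 and Lemma 2.2 give an extremal with $(x_t,p_t)\to(0,0)$. Corollary 3.3, applied at each time, gives $p_t=-\nabla V(x_t)$, and (5) becomes the feedback law.

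Conversely, the closed-loop equation has a locally Lipschitz right side on $\operatorname{dom}V$, so it has at most one solution from $\xi$. The optimal trajectory, which exists by Lemma 3.2, is such a solution. This proves a).

Symmetry gives $z_t=-C\nabla W(p_t)$ in the scaled variables, which is b). ■

*Example 3.8: (Sign of the Dual Feedback):* The law in b) is printed with the opposite sign in [1, Th. 3.8]. To see that this is a misprint, take $A=0$, $B=C=Q=R=1$, and $U=\mathbb R$. Then $\dot p=-w$ and $W(\eta)=\eta^2/2$. The law above gives $\dot p=-p$, while the opposite sign gives $\dot p=p$.

## References

[1] R. Goebel and M. Subbotin, "Continuous time linear quadratic regulator with control constraints via convex duality," *IEEE Trans. Autom. Control*, vol. 52, no. 5, pp. 886–892, 2007.

[2] R. T. Rockafellar, "Conjugate convex functions in optimal control and the calculus of variations," *J. Math. Anal. Appl.*, vol. 32, pp. 174–222, 1970.

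[3] R. T. Rockafellar, "Saddle points of Hamiltonian systems in convex problems of Lagrange," *J. Optim. Theory Appl.*, vol. 12, no. 4, 1973.

[4] R. T. Rockafellar, "Linear-quadratic programming and optimal control," *SIAM J. Control Optim.*, vol. 25, no. 3, pp. 781–814, 1987.

[5] R. Goebel, "Duality and uniqueness of convex solutions to stationary Hamilton–Jacobi equations," *Trans. Amer. Math. Soc.*, vol. 357, pp. 2187–2203, 2005.

[6] L. Benveniste and J. Scheinkman, "Duality theory for dynamic optimization models of economics: The continuous time case," *J. Econ. Theory*, vol. 27, pp. 1–19, 1982.

[7] S.-I. Takekuma, "A support price theorem for the continuous time model of capital accumulation," *Econometrica*, vol. 50, 1982.

[8] P. Cannarsa and H. Frankowska, "Value function, relaxation, and transversality conditions in infinite horizon optimal control," *J. Math. Anal. Appl.*, vol. 457, 2018.

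[9] H. Frankowska and N. Sagara, "Value functions and optimality conditions for nonconvex variational problems with an infinite horizon in Banach spaces," arXiv:1801.00400, 2018.

[10] R. Goebel, "Convex optimal control problems with smooth Hamiltonians," *SIAM J. Control Optim.*, vol. 43, no. 5, 2005.

[11] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ: Princeton Univ. Press, 1970.
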